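# Removing Large Weights from ReLU Networks with at Most One Extra Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Many lower bounds for neural networks apply only to networks with bounded weights, and it is natural to ask how much large weights can help. The best general answer we know of, due to Vardi and Shamir, replaces a depth-$k$ ReLU network with arbitrary weights by one of depth $3k+3$ with polynomial size and weights. We show that depth $k+1$ suffices under the same type of distributional assumption, and that the extra layer is necessary for $k=2$.

Our main result is that two-layer networks need no extra layer on log-concave inputs. Every such network of width $m$ agrees, with probability $1-\eta$, with one of width $2m+2$ whose weights are polynomial in $m/\eta$ relative to the norm of the function. The bound does not depend on the dimension or on the original weights. On convex domains we obtain a converse to Barron's theorem: a Lipschitz function can be uniformly approximated with polynomial width if and only if it can be with polynomial total weight. The proof adapts the gradient regions that Zou and Gu used to analyze training.

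## 1 Introduction

The size of a network can be measured by the number of neurons or by the magnitude of the weights. For two-layer networks, a small total weight implies that a small width suffices (Barron, 1993). The opposite direction is much less clear, because neurons with enormous weights can almost cancel and leave a bounded function.

This difficulty appears throughout the work on depth separation. Daniely (2017), Safran et al. (2019, 2025) and Bortolotto et al. (2026) prove lower bounds that restrict the weights of the shallow network. Lower bounds without such a restriction are known for particular targets and distributions (Eldan and Shamir, 2016; Safran, 2026; arXiv:2612.41251), but they give no general method for reducing weights.

Vardi and Shamir (2020) gave such a method. For distributions with polynomially bounded conditional densities, they simulate depth $k$ and arbitrary weights by depth $3k+3$ and polynomial weights. A two-layer network thus becomes a nine-layer network. For Boolean threshold circuits, one extra layer is enough (Goldmann et al., 1992). This leaves open how much depth is really needed for ReLU networks on real inputs, and in particular whether large weights add any power at depth two.

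Our contributions are as follows.

- For two-layer networks under any log-concave distribution, large weights can be removed with no extra layer and about twice the width.
- For uniform approximation of Lipschitz functions on a convex body, the width and the total weight of two-layer networks are polynomially equivalent.
- Under bounded conditional densities, one extra layer suffices at every constant depth.
- Under that assumption alone, the extra layer is necessary at depth two. Without it, the total weight may have to be $e^{\Omega(\sqrt d)}$.

**Table 1.** Depth needed to simulate arbitrary weights with polynomial size and weights.

| | Inputs | Error | Original depth | New depth |
|---|---|---|---|---|
| Vardi and Shamir (2020) | bounded conditional densities | $L^2$ | $k$ | $3k+3$ |
| **Theorem 3.3** | log-concave | $L^p$, given an $L^q$ bound, $p<q$ | 2 | 2 |
| **Theorem 3.5** | convex body | uniform | 2 | 2 |
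| **Theorem 3.7** | bounded conditional densities | $L^2$ | $k$ | $k+1$ |
| **Theorem 3.8** | bounded conditional densities | $L^1$ or $L^2$ | 2 | at least 3 |

**Notation.** We write $|x|$ for the Euclidean norm, $\mathbb B(x,r)$ for a ball, and $\|\cdot\|_p$ for the norm of $L^p(\mu)$. The ReLU is $\sigma(u)=\max(u,0)$. The projection of $u$ onto $[-B,B]$ is $[u]_B$, and $\{u\}$ is the fractional part of $u$. Positive constants $c,C$ may change from line to line, and depend only on $p,q,k$ when these are present.

## 2 Problem setup

A network of depth $k$ has $k-1$ hidden ReLU layers and an affine output. Its width is the size of its largest hidden layer. Biases count as weights. A two-layer network and its *total weight* are

$$N(x)=a_0+\sum_{j=1}^m a_j\sigma(w_j\cdot x+b_j),\qquad \operatorname{wt}(N)=|a_0|+\sum_{j=1}^m|a_j|\big(|w_j|+|b_j|\big).$$

By homogeneity, the neurons can be rescaled so that no weight exceeds $\max(1,\operatorname{wt}(N))$ in absolute value. We call the sets $\{w_j\cdot x+b_j=0\}$, for $w_j\ne0$, the hyperplanes of $N$.

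We use four standard facts. For log-concave distributions, see Lovász and Vempala (2007, Section 5).

- **(F1)** Log-concavity is preserved by taking marginals and by conditioning on convex sets.
- **(F2)** A log-concave density on $\mathbb R$ with variance 1 is at most 1 everywhere, and at least $c$ at its median.
- **(F3)** An isotropic log-concave $X\in\mathbb R^d$ satisfies $\mathbb P(|X|\ge u\sqrt d)\le e^{1-u}$.
- **(F4)** By John's theorem, a convex body of width at least $\omega$ in every direction contains a ball of radius $\omega/(2d)$. The one-dimensional marginals of the uniform distribution on a ball of radius $a$ in $\mathbb R^d$ have density at most $\sqrt d/a$.

## 3 Main theory

We consider two alternative assumptions on the input distribution $\mu$.

**Assumption 3.1.** $\mu$ is log-concave, with mean zero and identity covariance.

Up to an affine change of variables, this covers Gaussians and the uniform distribution on any convex body.

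**Assumption 3.2.** $\mu$ has a density, and the conditional density of each coordinate given the others is at most $D$, where $D\ge1$.

This is the density condition of Vardi and Shamir (2020). It allows a disconnected support.

### 3.1 Two-layer networks

**Theorem 3.3.** Let $1\le p<q<\infty$ and $\eta\in(0,1)$. Under Assumption 3.1, for every two-layer network $N$ of width $m$ there is a two-layer network $N'$ of width at most $2m+2$ such that

$$\operatorname{wt}(N')\le(2m/\eta)^C\|N\|_q,\qquad \mu(N'\ne N)\le\eta,\qquad \|N'-N\|_p\le\eta\|N\|_q.$$

Here $C$ depends only on $p$ and $q$.

**Remark 3.4.** The theorem converts lower bounds on weight into lower bounds on width. Let $|f|\le1$ and $\varepsilon<1$, and suppose that $L^1$ error $2\varepsilon$ requires total weight $W$. Then $L^2$ error $\varepsilon$ requires width at least $(\varepsilon/2)(W/2)^{1/C}$, whatever the weights. The condition $p<q$ is needed in the theorem, since three neurons can form an arbitrarily narrow spike of unit $L^q$ norm.

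**Theorem 3.5.** Let $K$ be a convex body with $\mathbb B(0,1)\subseteq K\subseteq\mathbb B(0,R)$. Let $f:K\to[-1,1]$ be $L$-Lipschitz, where $L\ge1$. Suppose a two-layer network $N$ of width $m$ satisfies $\sup_K|N-f|\le\varepsilon\le1$. Then for every $\eta\in(0,1)$ there is a two-layer network $N'$, with width and total weight at most $(2mdRL/\eta)^C$, such that

$$\sup_K|N'-f|\le\varepsilon+\eta.$$

**Remark 3.6.** The usual sampling argument approximates a network of total weight $W$ within $\eta$ on $K$ using $O(R^2W^2/\eta^2)$ neurons. Theorem 3.5 is the converse. For Lipschitz targets, the Barron-type condition therefore describes everything that two-layer ReLU networks of polynomial width can approximate uniformly.

### 3.2 Extension to deep networks and general distributions

**Theorem 3.7.** Under Assumption 3.2, let $\eta\in(0,1)$ and $R\ge1$ satisfy $\mu([-R,R]^d)\ge1-\eta^2/100$. Let $|f|\le1$, and let $N$ be a network of depth $k\ge2$ and width $m$ with $\|N-f\|_2\le\varepsilon\le1$. Then there is a network $N'$ of depth $k+1$, with width and all weights bounded by $(2mdDR/\eta)^C$, such that

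$$\|N'-f\|_2\le\varepsilon+\eta.$$

Here $C$ depends only on $k$.

**Theorem 3.8.** For all large $n$ and $d=n(40n+1)$, there are a distribution $\mu$ on $[-3/2,3/2]^d$ satisfying Assumption 3.2 with $D=1$, and a two-layer network $f$ of width $2d$ with $|f|=1$ almost surely, such that every two-layer network $N'$ with $\|N'-f\|_1\le1/2$ has

$$\operatorname{wt}(N')\ge e^{c\sqrt d}.$$

**Remark 3.9.** Under Assumption 3.2, the depth needed to simulate two-layer networks is thus exactly three, where the previous bound was nine. Theorem 3.8 also shows that Assumption 3.2 cannot replace log-concavity in Theorem 3.3.

## 4 Proof of the main theory

We first explain the main lemma and then deduce Theorem 3.3. The remaining proofs are in the appendices.

### 4.1 Overview of the technical contributions

**Gradient regions in input space.** Building on Li and Liang (2018) and Allen-Zhu et al. (2019), Zou and Gu (2019) show that the gradients of separated training points cannot cancel. They assign disjoint thin regions of weight space to the data points. Inside each region only one activation can switch, so the size of the sum there controls one coefficient.

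We exchange the roles of data and neurons. Our regions lie in input space, and a bound on the network in these regions controls its coefficients.

**Removing the separation assumption.** The hyperplanes of a network can be arbitrarily close. Merging nearby neurons, as in Chen et al. (2021), makes an error that depends on the original weights. Nor can we isolate clusters of neurons, since the distance between two clusters may be much smaller than their diameters.

Instead, we take a small random cylinder around a hyperplane. The other hyperplanes cut it into disjoint layers and do not cross inside it. Each layer has thickness comparable, up to a polynomial factor, to the distance between *its own* two hyperplanes. The same pairwise anti-concentration is used for mixtures by Doss et al. (2023, Lemma 3.1).

The network is affine on each layer, and summation by parts writes it in terms of these affine pieces. A thin layer gives only a weak bound on its piece. However, that piece is used only on an equally thin wedge, and the two effects balance.

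**Lemma 4.1 (Decomposition without large cancellation).** Let $\mu$ be a log-concave distribution with a density on $\mathbb R^d$. Let $1\le q<\infty$, or let $q=\infty$ if $\mu$ is uniform on a convex body. Every two-layer network $N$ of width $m$ can be written almost everywhere as

$$N=A_0+\sum_{i=1}^{m'}T_i,\qquad T_i=A_i\,(\mathbf 1_{H_i}-\mathbf 1_{H_i'}),\qquad m'\le m.$$

Here each $A_i$ is affine, each $H_i$ is a half-space bounded by a hyperplane of $N$, and each $H_i'$ is such a half-space or is empty. Moreover,

$$\|A_0\|_q,\ \|T_i\|_q\le(2md)^C\|N\|_q.$$

Products of an affine function and a half-space indicator are known to arise as limits of two-layer networks (Dereich et al., 2024). Two neurons approximate each of them. Indeed, for affine $A,\ell$ and $\tau>0$, the function

$$\tau^{-1}\big(\sigma(\ell+\tau A)-\sigma(\ell)\big)\tag{4.1}$$

always lies between $0$ and $A$, and it equals $A\mathbf 1_{\ell>0}$ wherever $|\ell|>\tau|A|$.

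### 4.2 Proof of Theorem 3.3

Normalize $\|N\|_q=1$. By passing to the marginal on the span of the $w_j$, we may assume $d\le m$. Apply Lemma 4.1 and call its bound $B\le(2m)^C$.

**Step (i) Discarding terms with small support.** Discard every $T_i$ with $\mu(H_i\triangle H_i')\le\delta$. This changes the function on a set of measure at most $m\delta$. By Hölder's inequality, the change has $L^p$ norm at most $mB\delta^{1/p-1/q}$. Both quantities are at most $\eta/2$ for a suitable $\delta=(\eta/2m)^C$.

**Step (ii) Bounding the remaining coefficients.** Let $A(x)=v\cdot x+a$ be $A_0$ or one of the remaining $A_i$. Then $\int_E|A|\,d\mu\le B$ for a set $E$ with $\mu(E)\ge\delta$.

If $v\ne0$, then (F2) gives $\mu(|A|\le\delta|v|/4)\le\delta/2$. Hence $|v|\le8B/\delta^2$. Also $\delta|a|\le B+|v|$, so $|v|+|a|\le17B/\delta^3$.

Collecting terms by hyperplane, the remaining function is almost everywhere

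$$\tilde A_0+\sum_{j\le m}\tilde A_j\mathbf 1_{\ell_j>0},\qquad \ell_j(x)=w_j\cdot x+b_j,\quad|w_j|=1,\tag{4.2}$$

where each $\tilde A_j$ has $|v|+|a|\le B':=(2m/\eta)^C$.

**Step (iii) Returning to ReLU neurons.** Replace each $b_j$ by $[b_j]_{1/\tau}$, and then replace the $j$-th summand by (4.1). The error is at most $|\tilde A_j|$ and vanishes outside

$$E_j=\{|w_j\cdot x|\ge1/\tau\}\cup\{|\ell_j|\le\sqrt\tau\}\cup\{|\tilde A_j|\ge1/\sqrt\tau\},$$

where $\ell_j$ uses the new bias. By (F2) and Chebyshev's inequality, $\mu(E_j)\le\tau^2+2\sqrt\tau+\tau B'^2$. By (F3) in dimension one and Cauchy–Schwarz, the error has $L^p$ norm at most $CB'\mu(E_j)^{1/(2p)}$.

For a suitable $\tau=(\eta/2m)^C$, both bounds sum over $j$ to at most $\eta/2$. The affine part $\tilde A_0$ takes two more neurons. The resulting network has width at most $2m+2$ and total weight at most $Cm(\tau^{-2}+B')$. ∎

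## 5 Conclusions and future work

We showed that removing large weights costs at most one layer. At depth two, it costs exactly one layer under bounded conditional densities, and none on log-concave inputs or convex domains.

Two questions remain open. First, Theorem 3.3 turns an $L^2$ approximation of a bounded target into an $L^p$ approximation for every $p<2$. It preserves the $L^2$ error only when some higher moment of the network is polynomially bounded, and we do not know whether this condition can be dropped. Second, we do not know whether the extra layer in Theorem 3.7 is necessary for $k\ge3$. We have not tried to optimize the exponents.

## Appendix A. Proofs of the remaining theorems

### A.1 Proof of Theorem 3.5

In this proof, "polynomial" means at most $(2mdRL/\eta)^C$. Let $s=\eta/(4RL)$, let $U$ be uniform on the unit ball, and define

$$\mathcal Sg(x)=\mathbb E\,g\big((1-s)x+sU\big),\qquad x\in K.$$

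The random argument lies in $K$, within $2Rs$ of $x$. Therefore $|\mathcal SN-f|\le\varepsilon+\eta/2$ on $K$. By (F4), the argument falls in any given slab of width $\omega$ with probability at most $\sqrt d\,\omega/s$.

Apply Lemma 4.1 to the uniform distribution on $K$ with $q=\infty$. All terms are bounded on $K$ by $B=2(2md)^C$. Each set $(H_i\triangle H_i')\cap K$ is a union of at most two convex sets.

- If neither contains a ball of radius $\delta$, then (F4) gives $|\mathcal ST_i|\le4Bd^{3/2}\delta/s$. We discard $T_i$.
- Otherwise $|\nabla A_i|\le B/\delta$, and $|A_i|\le B(1+2R/\delta)$ on $K$. The same holds for $A_0$.

With $1/\delta$ a large enough polynomial, discarding changes $\mathcal SN$ by at most $\eta/8$. The rest has the form (4.2) with polynomial coefficients. We may assume $|b_j|\le R$, since otherwise the indicator is constant on $K$.

Now apply (4.1). The $j$-th error is at most $\sup_K|\tilde A_j|$, and within $K$ it is confined to a slab of width $2\tau\sup_K|\tilde A_j|$. With $1/\tau$ a large enough polynomial, we obtain a network $N''$ of width at most $2m+2$ and total weight at most a polynomial $W\ge1$, such that $|\mathcal SN''-\mathcal SN|\le\eta/4$.

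Normalize the inner weight vectors of $N''$ to unit length. The operator $\mathcal S$ maps each neuron to

$$a_j\,\mathbb E\,\sigma\big((1-s)w_j\cdot x+b_j+s\,w_j\cdot U\big).$$

Round $s\,w_j\cdot U$ to a grid of spacing $\eta/(4W)$. This gives a finite network of width $O(mW/\eta)$ and total weight at most $3W$, with additional error at most $\eta/4$. ∎

### A.2 Proof of Theorem 3.7

The rounding step follows Vardi and Shamir (2020). The idea of testing a sign scale by scale, through residues, comes from Goldmann et al. (1992). We pass residues from one layer to the next and never reconstruct a large number, so each layer is simulated by a single layer.

Put $Q=2mdDR/\eta$ and $B=100/\eta$.

**Step (i) Rounding the input.** Let $\tilde x=h\lfloor x/h\rfloor$ coordinatewise. On any line, $N$ has at most $(m+1)^{k-1}$ affine pieces. So $[N]_B$ has total variation at most $2B(m+1)^{k-1}$ on that line. Round one coordinate at a time, conditioning on the others. Assumption 3.2 gives

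$$\mathbb E\big|[N(x)]_B-[N(\tilde x)]_B\big|\le2dDhB(m+1)^{k-1}.$$

Let $\Omega$ be the set of $x\in[-R,R]^d$ with the following properties:

- $|N(x)|\le B-1$ and $|N(x)-N(\tilde x)|\le\eta/4$.
- Every coordinate is at distance at least $h^2$ from $h\mathbb Z$.
- Every first-layer neuron satisfies $|w\cdot x+b|\ge2dh\|w\|_\infty$.

Since $\|N\|_2\le2$, we have $\mu(|N|>B-1)\le\eta^2/100$. Markov's inequality and the last display control the rest of the first condition. Within the box, the other two conditions fail with probability $O(mdDRh)$. Thus $\mu(\Omega^c)\le\eta^2/16$ for a suitable $h=Q^{-C}$.

**Step (ii) Signs are short sums of cosines.** Let $z$ be any pre-activation and let $\xi\in(0,1)$. We claim that

$$\Big|\mathbf 1_{z(\tilde x)>0}-\frac aJ\sum_{i=1}^J\cos\big(2\pi(\alpha_iz(\tilde x)+\theta_i)\big)\Big|\le\xi\qquad(x\in\Omega)\tag{A.1}$$

for some $0\le a\le Q^C$, $J\le(Q/\xi)^C$ and real $\alpha_i,\theta_i$.

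By induction on the layers, $z(\tilde x)=v\cdot\phi(\tilde x)$. Here $v\in\mathbb R^n$ is fixed, $n\le(d+1)(m+1)^k$, and $\phi(\tilde x)$ has integer entries bounded by $H=\lceil R/h\rceil+1$. Indeed, a ReLU multiplies $\phi$ by 0 or 1, and an affine combination concatenates such vectors and appends a 1.

By Cramer's rule, any $n+1$ values of $\phi$ satisfy a nontrivial integer relation with coefficients at most $(nH)^n$ in absolute value. Put $F=2n(nH)^n$. There cannot be $n+1$ positive values of $z$, each at most $1/F$ times the previous one, because the first nonzero term of the relation would exceed all the others combined. So the positive values of $z$ lie in at most $n$ intervals of the form $(u/F,u]$.

Fix a smooth $\chi$ supported in $[1/2,2]$ with $\sum_{j\in\mathbb Z}\chi(u/2^j)=1$ for $u>0$. On $\Omega$ we then have

$$\mathbf 1_{z(\tilde x)>0}=\sum_{j\in I}\chi\big(z(\tilde x)/2^j\big),\qquad |I|\le n(\log_2F+3)\le Q^C.$$

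By Fourier inversion, this equals $a\,\mathbb E\cos(2\pi(\alpha z(\tilde x)+\theta))$ for a random pair $(\alpha,\theta)$, where $a=|I|\int|\hat\chi|$. There are at most $(2H+1)^d$ rounded inputs. Hoeffding's inequality and a union bound prove (A.1).

**Step (iii) Propagating residues.** Call a function on $\Omega$ *$t$-cheap* if it is bounded by $Q^C$ and, for every $\xi\in(0,1)$, it is uniformly within $\xi$ of a network with $t$ hidden layers whose width and weights are at most $(Q/\xi)^C$. All exponents below depend only on $k$. We use two closure properties.

1. A linear combination of at most $Q^C$ functions that are $t$-cheap, with coefficients at most $Q^C$, is $t$-cheap.
2. Let $g,g'$ be $t$-cheap. Let $\psi$ have values and Lipschitz constant at most $Q^C$ on a square $[-Q^C,Q^C]^2$ containing the unit neighborhood of the range of $(g,g')$. Then $\psi(g,g')$ is $(t+1)$-cheap.

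The first is immediate. For the second, extend $\psi$ periodically by reflection and take a Fejér mean of degree $(Q/\xi)^C$. Each of its terms is a sinusoid of a linear form, which one hidden layer approximates by piecewise linear interpolation. The affine outputs of the networks for $g$ and $g'$ merge into that layer.

We claim that for every neuron $y$ in hidden layer $t$ and every $\beta\in\mathbb R$, there is a $t$-cheap function $P_{y,\beta}$ with

$$P_{y,\beta}(x)\equiv\beta\,y(\tilde x)\pmod 1\qquad(x\in\Omega),$$

and that the bounds do not depend on $\beta$.

For a first-layer neuron $y=\sigma(w\cdot x+b)$, take

$$P_{y,\beta}(x)=\mathbf 1_{w\cdot\tilde x+b>0}\Big(\{\beta b\}+\sum_i\{\beta w_i\tilde x_i\}\Big).$$

On $\Omega$, the term $\{\beta w_i\tilde x_i\}$ agrees with a bounded $h^{-2}$-Lipschitz function of $x_i$. If the indicator is not constant on $\Omega$, then $|b|\le d(R+1)\|w\|_\infty$. In that case it agrees on $\Omega$ with a bounded $h^{-1}$-Lipschitz function of $(w\cdot x+b)/\|w\|_\infty$. The closure properties show that $P_{y,\beta}$ is 1-cheap.

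Suppose the claim holds in layer $t$, and let $z=b+\sum_jw_jy_j$ be an affine combination of its neurons. For every $\alpha$, the function

$$P_{z,\alpha}=\{\alpha b\}+\sum_jP_{y_j,\alpha w_j}$$

is $t$-cheap and congruent to $\alpha z(\tilde x)$. Set $P_{\sigma(z),\beta}=\mathbf 1_{z(\tilde x)>0}P_{z,\beta}$, which has the required residue. Apply (A.1) with accuracy $\xi Q^{-C}$. It shows that this function is within $\xi/2$ of

$$\frac aJ\sum_{i=1}^JP_{z,\beta}\cos\big(2\pi(P_{z,\alpha_i}+\theta_i)\big).$$

Each summand is $(t+1)$-cheap. Approximating each within $\xi/(2a+2)$ proves the claim.

**Step (iv) Reading the output.** The same construction gives a $(k-1)$-cheap function $P\equiv N(\tilde x)/(4B)\pmod1$. Let $\psi$ be the continuous 1-periodic function that equals $[4Bu]_1$ on $[-1/4,1/4]$ and is affine on $[1/4,3/4]$. Then $\psi(P)=[N(\tilde x)]_1$ on $\Omega$.

Restrict $\psi$ to a sufficiently large interval $[-Q^C,Q^C]$ and extend it by constants. One hidden layer computes this function exactly. Compose it with a network approximating $P$ within $\eta/(16B)$.

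The result $N'$ has depth $k+1$ and satisfies $|N'|\le1$ everywhere. On $\Omega$ it is within $\eta/2$ of $[N]_1$. Hence

$$\|N'-[N]_1\|_2\le\eta/2+2\mu(\Omega^c)^{1/2}\le\eta.$$

Since $|[N]_1-f|\le|N-f|$, the theorem follows. ∎

### A.3 Proof of Theorem 3.8

The construction is additive secret sharing over the integers. Let $r=40n+1$. For $z\in\{\pm1\}^{r\times n}$, put

$$S(z)=\sum_{i=1}^r\sum_{l=0}^{n-1}2^lz_{il}.$$

For uniform $z$, this is a sum of $r$ independent variables, each uniform on the odd integers in $(-2^n,2^n)$. So $S$ is odd, symmetric and unimodal, and $\mathbb P(S=1)=\mathbb P(S=-1)\ge1/(r2^n)$.

Let $z$ be uniform on $\{|S|=1\}$, let $u$ be independent and uniform on $[-1/2,1/2]^d$, and let $\mu$ be the law of $x=z+u$. Its conditional densities are at most 1. The function $f(x)=\sum_{i,l}2^l[2x_{il}]_1$ is a two-layer network of width $2d$. It equals $S(z)\in\{\pm1\}$ and has mean zero.

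We show that

$$|\mathbb E\,f(x)e^{\mathrm i\theta\cdot x}|\le e^{-cn}\qquad\text{for every }\theta\in\mathbb R^d.\tag{A.2}$$

The expectation factors as $\mathbb E\,S(z)e^{\mathrm i\theta\cdot z}\cdot\mathbb E\,e^{\mathrm i\theta\cdot u}$. If more than $r/2$ entries of $\theta$ exceed $\pi/8$ in absolute value, the second factor has modulus at most $(1-c)^{r/2}$.

Otherwise we bound the first factor. Fourier inversion of $\mathbf 1_{S=1}-\mathbf 1_{S=-1}$ gives

$$|\mathbb E\,S(z)e^{\mathrm i\theta\cdot z}|\le\frac{r2^n}{2\pi}\int_{-\pi}^{\pi}|\sin\alpha|\prod_{i,l}|\cos(\theta_{il}+2^l\alpha)|\,d\alpha.$$

The values of $\alpha$ within $\pi2^{-n}$ of $\pi\mathbb Z$ contribute at most $2\pi r2^{-n}$. For any other $\alpha$, some $l<n$ has $\operatorname{dist}(2^l\alpha,\pi\mathbb Z)\ge\pi/4$. At least $r/2$ factors with this $l$ are then at most $\cos(\pi/8)$. Since $\cos(\pi/8)^{20}<1/4$, these values contribute at most $r2^{-n}$. This proves (A.2) for large $n$.

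Finally, let $|w|=1$ and $b\in\mathbb R$. Extend $t\mapsto\sigma(t+b)$ from $[-2\sqrt d,2\sqrt d]$ by reflection to a periodic 1-Lipschitz function. By Parseval and Cauchy–Schwarz, its nonconstant Fourier coefficients have absolute sum at most $C\sqrt d$. Therefore

$$|\mathbb E\,fN'|\le C\sqrt d\,e^{-cn}\operatorname{wt}(N').$$

If $\|N'-f\|_1\le1/2$, then $\mathbb E\,fN'\ge1/2$, and the theorem follows. ∎

## Appendix B. Proof of Lemma 4.1

A hyperplane may lie far in the tail of $\mu$. The following lemma, proved in Appendix C, provides coordinates in which this does not matter. Let $\Lambda=C_0d^2$ for a large absolute constant $C_0$. When $d=1$, we regard $\mathbb R^{d-1}$ as a point of measure one.

**Lemma B.1.** Let $\mu$ be a log-concave distribution with a density, and let $H$ be an open half-space with $0<M=\mu(H)\le1/2$. There are affine coordinates $x=(t,y)\in\mathbb R\times\mathbb R^{d-1}$ in which $H=\{t>0\}$ and the density $\rho$ of $\mu/(2M)$ has the following properties. Call an affine function $g$ *flat* if $|g(y)|\le\Lambda^{-6}(1+|y|)$ for all $y$.

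(a) For $1\le q<\infty$ and every flat $g$,

$$\int_{t>0}(1+|x|)^q\rho\,dx\le\Lambda^C,\qquad\int(1+|y|)^{q+1}\rho(g(y),y)\,dy\le\Lambda^C.$$

If $\mu$ is uniform on $K$, then all points of $K$ in $H$ or on a flat graph satisfy $|x|\le\Lambda^C$.

(b) There is a random $Y\in\mathbb R^{d-1}$ such that:

- $Y+u$ has density at most $C\rho(t,\cdot)$ whenever $|t|,|u|\le1/(4\Lambda^2)$;
- $\mathbb P(|Y|>\Lambda^3)\le1/10$;
- $\mathbb P(|g(Y)|<2r|\nabla g|)\le\Lambda^3r$ for every affine $g$ and $r>0$.

**Proof of Lemma 4.1.** Write $a\lesssim b$ for $a\le(2md)^Cb$. Set

$$r=\frac1{10(m+2)^2\Lambda^3},\qquad\Gamma=\frac{2\Lambda^3}r,\qquad h=\frac1{\Lambda^6\Gamma},\qquad\kappa=\frac{c_0h}{m^2},$$

where $c_0$ is a small absolute constant. These numbers and their reciprocals are all $\lesssim1$.

Using $\sigma(-u)=\sigma(u)-u$, merge neurons with the same hyperplane. Move all neurons that are affine almost everywhere into an affine term. We may then assume that $N$ is an affine function plus at most $m$ neurons, whose hyperplanes are distinct and have positive mass on both sides.

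**Step (i) Clusters.** Let $G_i$ be an open side of hyperplane $i$ with mass $M_i\le1/2$. Define the pseudometric

$$\Delta(i,i')=\min\{\mu(G_i\triangle G_{i'}),\ \mu(G_i\triangle G_{i'}^c)\}.$$

It satisfies $|M_i-M_{i'}|\le\Delta(i,i')$. Join $i$ and $i'$ when $\Delta(i,i')\le\kappa\min(M_i,M_{i'})$, and call the connected components *clusters*.

Fix a cluster $\mathcal C$ and $j\in\mathcal C$, and put $M=M_j$. Since $(1+\kappa)^m\le2$, every $i\in\mathcal C$ has $M/2\le M_i\le2M$. Consequently, for $i\in\mathcal C$ and $i'\notin\mathcal C$,

$$\Delta(i,j)\le2m\kappa M,\qquad\Delta(i,i')\ge\kappa M/4.\tag{B.1}$$

The second inequality follows from $\Delta(i,i')>\kappa(M_i-\Delta(i,i'))$.

It suffices to write the sum of the neurons in $\mathcal C$ as an affine function plus $|\mathcal C|$ terms of the required form and norm. Summing over clusters then gives the decomposition, and the triangle inequality bounds $A_0$.

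Use the coordinates of Lemma B.1 for $G_j$. From now on, take norms with respect to $\rho\,dx$, which multiplies all of them by the same factor. Normalize $\|N\|_q=1$.

**Step (ii) A cylinder with disjoint layers.** Each hyperplane is either a graph $t=g_i(y)$ or the zero set of an affine function of $y$ alone. Note that $g_j=0$. Let $\mathcal G$ consist of:

- all pairwise differences among the graph functions and the constants $\pm h$;
- one defining function for each hyperplane that is not a graph.

We have $|\mathcal G|\le(m+2)^2$. Put $Z=(-h,h)\times\mathbb B(Y,r)$, and let $V$ be the volume of its base. Each of the following events has probability at least $9/10$.

- **(E1)** $|\nabla g|\le|g(Y)|/(2r)$ for all $g\in\mathcal G$.
- **(E2)** $|Y|\le\Lambda^3$.
- **(E3)** $\int_Z|N|^q\,dx\le CV$. For $q=\infty$, read this as $|N|\le1$ on $Z$.
- **(E4)** Every hyperplane of $\mathcal C$ meets the segment $[-h/2,h/2]\times\{Y\}$.

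The first two follow directly from Lemma B.1(b). For (E3), the density bound gives

$$\mathbb E\Big[V^{-1}\int_Z|N|^q\,dx\Big]\le C\int|N|^q\rho\,dx=C,$$

and Markov's inequality applies. For $q=\infty$, the same density bound shows that $Z$ lies in the body almost surely.

For (E4), let $\tau$ be independent and uniform on $(0,h/2)$. Both points $(\pm\tau,Y)$ have density at most $C\rho/h$. If hyperplane $i$ misses the segment, these points are on the same side of hyperplane $i$ and on opposite sides of hyperplane $j$. One of them therefore lies in the set that attains $\Delta(i,j)$. By (B.1), this has probability at most $Cm\kappa/h$. A union bound and the choice of $c_0$ give (E4).

Fix $Y$ satisfying all four events. On the base of $Z$, every nonzero $g\in\mathcal G$ has constant sign and $|g|\ge|g(Y)|/2>0$. For all $y$ and all $g\in\mathcal G$,

$$1+|y-Y|/r\le\Gamma(1+|y|),\qquad|g(y)|\le\Gamma|g(Y)|(1+|y|).\tag{B.2}$$

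Thus only graphs meet $Z$. Over its base, these graphs cross neither each other nor the planes $t=\pm h$. Relabel them so that, over the base,

$$-h=g_0<g_1<\dots<g_n<g_{n+1}=h.$$

They include all hyperplanes of $\mathcal C$. They are flat, by (B.2) and the choice of $h$.

For $0\le e\le n$, let $\gamma_e=(g_{e+1}-g_e)(Y)$, and let $N_e$ be the affine function that agrees with $N$ on the layer $Z\cap\{g_e<t<g_{e+1}\}$. For $1\le e\le n$, put $H_e=\{t>g_e(y)\}$. Only neuron $e$ switches between layers $e-1$ and $e$. Up to an affine function, this neuron therefore equals

$$(N_e-N_{e-1})\mathbf 1_{H_e}\quad\text{on all of }\mathbb R^d.\tag{B.3}$$

**Step (iii) From layers to wedges.** Layer $e$ contains the sheared cylinder

$$\{|y-Y|<r,\ 0<t-g_e(y)<\gamma_e/2\},$$

whose volume is $\gamma_eV/2$. By (E3), the average of $|N_e|$ over it is at most $C\gamma_e^{-1/q}$.

Let $X$ be uniform on $(-1,1)\times\mathbb B(0,1)$ and let $A$ be affine. Symmetry and (F4) give

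$$\mathbb E|A(X)|\ge\max\big(|A(0)|,\ \mathbb E|\nabla A\cdot X|\big)\ge\max\big(|A(0)|,\ c|\nabla A|/\sqrt d\big).$$

Mapping this cylinder onto the sheared one, we obtain for all $(t,y)$

$$|N_e(t,y)|\lesssim\gamma_e^{-1/q}\Big(1+|y|+\frac{|t-g_e(y)|}{\gamma_e}\Big).\tag{B.4}$$

For $1\le e<n$, consider the wedge $W_e=H_e\triangle H_{e+1}$. On it, (B.2) gives

$$|t-g_e(y)|\le|g_{e+1}(y)-g_e(y)|\lesssim\gamma_e(1+|y|).$$

Hence $|N_e|\lesssim\gamma_e^{-1/q}(1+|y|)$ on $W_e$. The wedge is swept out by the flat graphs $(1-s)g_e+sg_{e+1}$, for $s\in[0,1]$, with Jacobian $|g_{e+1}-g_e|$. So for finite $q$, Lemma B.1(a) gives

$$\int_{W_e}(1+|x|)^q\rho\,dx\lesssim\gamma_e.$$

The powers of $\gamma_e$ cancel, and we obtain

$$\|N_e\mathbf 1_{W_e}\|_q\lesssim1,\qquad\mu(W_e)\lesssim\gamma_eM.\tag{B.5}$$

One of the $H_e$ is $\{t>0\}$, so every $H_e$ lies in the union of $\{t>0\}$ and the wedges. Therefore

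$$\|(1+|x|)\mathbf 1_{H_e}\|_q\lesssim1\qquad(1\le e\le n).\tag{B.6}$$

For $q=\infty$, the norm bounds in (B.5) and (B.6) follow from the last sentence of Lemma B.1(a). The bound on $\mu(W_e)$ follows from the integral with $q=1$.

**Step (iv) Summation by parts.** Let $a,\dots,b$ be a maximal run of consecutive indices in $\mathcal C$. We claim that $\gamma_{a-1}\gtrsim1$ and $\gamma_b\gtrsim1$.

If $a=1$, then (E4) gives $\gamma_0\ge h/2$. Otherwise $a-1\notin\mathcal C$, and (B.1) and (B.5) give

$$\kappa M/4\le\mu(W_{a-1})\lesssim\gamma_{a-1}M.$$

The argument for $\gamma_b$ is the same. By (B.4), it follows that $|N_{a-1}|,|N_b|\lesssim1+|x|$ everywhere.

Now sum (B.3) over the run:

$$\sum_{e=a}^b(N_e-N_{e-1})\mathbf 1_{H_e}=\sum_{e=a}^{b-1}(N_e-N_{a-1})(\mathbf 1_{H_e}-\mathbf 1_{H_{e+1}})+(N_b-N_{a-1})\mathbf 1_{H_b}.$$

There is one term for each neuron of the run. Each has the required form, and has norm $\lesssim1$ by (B.5) and (B.6). Summing over runs completes the proof. ∎

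## Appendix C. Proof of Lemma B.1

**Coordinates.** Let $G\supset H$ be a parallel half-space of mass $2M$, with $G=\mathbb R^d$ if $M=1/2$. Let $\lambda$ be $\mu$ conditioned on $G$. Choose coordinates in which $\lambda$ is isotropic and the inner normal of $H$ is the first axis. On $G$, the density of $\lambda$ is $\rho$.

Put $\rho_0=1/(100\operatorname{vol}\mathbb B(0,10\sqrt d))$. The convex set

$$G\cap\mathbb B(0,10\sqrt d)\cap\{\rho\ge\rho_0\}$$

has $\lambda$-measure at least $0.98$. Its part on either side of $\partial H$ has measure at least $0.48$. By (F2) and (F4), each part contains a ball of radius $1/(5d)$. By convexity, the set contains such a ball centered on $\partial H$. Move the origin to that center.

For $x$ with $t\ge0$, log-concavity gives $\rho\ge\sqrt{\rho_0\rho(x)}$ on $\mathbb B(x/2,1/(10d))\subseteq G$. By (F3), this ball has $\lambda$-measure at most $e^{12-|x|/(2\sqrt d)}$. For large $C_0$ we conclude that

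$$\rho(x)\ge e^{-\Lambda}\ \ (|x|\le1/\Lambda),\qquad\rho(x)\le e^{\Lambda-|x|/\Lambda}\ \ (t\ge0).\tag{C.1}$$

Since $0$ is the median of $t$ under $\lambda$, (F2) also gives

$$c\le\int\rho(0,y)\,dy\le1.\tag{C.2}$$

**Part (a).** The first integral is bounded by a moment of $\lambda$, so (F3) applies.

For the second, let $s>0$ satisfy $s\ge\Lambda|t|$. The point $(0,y/(1+s))$ is a convex combination of $(t,y)$ and $(-t/s,0)$. Log-concavity and (C.1) give

$$\rho(t,y)\le e^{\Lambda s}\rho\big(0,y/(1+s)\big)^{1+s}.$$

Let $t=g(y)$ with $g$ flat.

For $|y|\le\Lambda^3$, take $s=2\Lambda^{-2}$. Then $\rho(g(y),y)\le C\rho(0,y/(1+s))$. Since $(1+s)^d\le C$, this region contributes at most $\Lambda^C$ by (C.2).

For $|y|>\Lambda^3$, take $s=2\Lambda^{-5}|y|$. Then

$$\rho(g(y),y)\le\exp\big(\Lambda+4\Lambda^{-4}|y|-|y|/\Lambda\big)\le e^{-|y|/(2\Lambda)}.\tag{C.3}$$

This region contributes at most $\Lambda^Ce^{-\Lambda^2/4}(16\Lambda\sqrt d)^d\le\Lambda^C$.

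If $\mu$ is uniform on $K$, then $\rho\ge e^{-\Lambda}$ throughout $K$. The last assertion of (a) follows from (C.1) and (C.3).

**Part (b).** Let $Y_0$ have density proportional to $\rho(0,\cdot)$. Let $U$ be independent and uniform on $\mathbb B(0,1/(4\Lambda))\subset\mathbb R^{d-1}$. With $s=1/\Lambda$, set $Y=(1-s)Y_0+sU$.

For $|t|,|u|\le1/(4\Lambda^2)$,

$$(t,Y+u)=(1-s)(0,Y_0)+s\,(t/s,\ U+u/s),$$

and the last point has norm at most $1/\Lambda$. By (C.1),

$$\rho(t,Y+u)\ge\rho(0,Y_0)^{1-s}e^{-\Lambda s}\ge e^{-2}\rho(0,Y_0).$$

Given $U$, the map $Y_0\mapsto Y+u$ has Jacobian $(1-s)^{d-1}\ge1/2$. Together with (C.2), this proves the density bound.

Next, $|Y|\le\max(|Y_0|,1)$, and (C.1) and (C.2) give $\mathbb P(|Y_0|>\Lambda^3)\le1/10$ for large $C_0$.

Finally, condition on $Y_0$ and apply (F4) to $sU$. This gives

$$\mathbb P(|g(Y)|<2r|\nabla g|)\le16\sqrt d\,\Lambda^2r\le\Lambda^3r.\qquad∎$$
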